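# Annealing in Unknown Coordinates: Sampling and Optimization under Analytic Maps of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear change of variables turns a thin convex set into a thin curved one, which no affine map can round. We show that annealing can learn the curvature as it goes.

Suppose an unknown analytic map takes a set $K$ in the unit ball of $\mathbb R^n$ one-to-one onto a convex set. Let a parameter $\Lambda$ control the size of the map, its radius of analyticity and its inverse Jacobian. Assume that no monomial in its Taylor series has more than $k$ variables, as is the case for polynomial maps of degree $k$. Given a membership oracle and a ball of radius $r$ in $K$, we minimize to accuracy $\varepsilon$ any $[0,1]$-valued function that is convex in the same hidden coordinates. This takes $(n\Lambda\log(2/r\varepsilon))^{O(k)}$ oracle calls and arithmetic operations.

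We also sample densities that are logconcave in the hidden coordinates. The sampler starts from a ball of radius $e^{-L}$ on which the density is within a factor $e^L$ of its maximum, and reaches variation distance $\delta$ in time $(n\Lambda L/\delta)^{O(k)}$. Under a Poincaré inequality, the hidden coordinates need only exist locally. If analyticity is weakened to $p$ bounded derivatives, both problems require $\Omega(r^{-1/(p+1)})$ queries, even in the plane.

## 1 Introduction

Kalai and Vempala [9] proved that simulated annealing minimizes a linear function over a convex set, given by a membership oracle, in polynomial time. Their bound depends only logarithmically on the accuracy and on the thickness of the set. The reason is that their algorithm learns the shape of each distribution: it estimates a covariance matrix and uses it to choose the steps of the walk.

Annealing is mostly used on problems that are not convex, and there a covariance matrix is not enough. Consider

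$$K=\{x\in\mathbb R^2:\ |x_1|\le 1/2,\ \ |x_2-x_1^2|\le r\}. \tag{1}$$

In suitable coordinates this is a rectangle. But a segment contained in $K$ has length $O(\sqrt r)$, so a walk along such segments needs $\Omega(r^{-1/2})$ steps to cross $K$, however its directions are chosen. Narrow curved valleys like this one are a familiar difficulty in optimization and in Bayesian computation. They also arise from sets that are not thin once the temperature is low.

We show that the logarithmic dependence survives an *unknown nonlinear* change of variables. The map must be analytic and well conditioned, and each of its Taylor monomials must contain a bounded number of variables. This covers maps that are polynomials of bounded degree, sums of analytic functions of a few coordinates each, or arbitrary analytic maps in fixed dimension. The convex set or function behind the map is arbitrary and can be exponentially thin in any number of directions. The algorithm sees only membership answers and function values.

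We replace the covariance matrix of $x$ by a second moment matrix of a vector of monomials in $x$. The hidden coordinates are almost exactly linear in these monomials. So a step that is short according to the matrix is also short in the hidden geometry, although the algorithm never identifies the map.

The main difficulty is to learn the matrix. In the hidden coordinates the monomials behave like polynomials of high degree and can have very heavy tails. A matrix estimated from samples therefore leaves a region where the walk cannot move, and the errors from this region could multiply from phase to phase.

We instead update the matrix only when the walk meets a point that the matrix fails to describe. A determinant argument bounds the number of updates. The central step, Lemma 4.6, shows that the region where the walk cannot move is unable to shield such points from it. As a result the walk either mixes or finds an update.

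Section 2 gives the algorithm and the theorems, and Section 4 analyzes the sampler. Section 5 shows that no finite amount of smoothness can replace analyticity. Section 6 treats optimization.

### 1.1 Related work

For convex sets and logconcave densities, the exponents in [9] have since been greatly reduced; see [15] for optimization and [12, 17] for sampling and rounding. Our exponents are far larger. Our aim is to enlarge the class of problems that can be solved in polynomial time.

Beyond convexity, there are samplers for star-shaped bodies [2] and for smooth measure-preserving images of convex bodies [1]. Vempala and Wibisono [21] sample general compact bodies in time polynomial in their Poincaré and volume growth constants. They assume a warm start and leave its construction open. None of these results is polylogarithmic in $1/r$ on (1). Theorem 2.1 is, and on its class of targets it needs no warm start.

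Optimization under an unknown convexifying map is studied by Fatkhullin et al. [7, 8]. They use gradients, allow much rougher maps, and obtain bounds polynomial in $1/\varepsilon$. Lee and Valiant [13] obtain polylogarithmic dependence for star-convex functions, a class that excludes curved valleys.

Nonlinear adaptation of a Markov chain appears in kernel adaptive Metropolis–Hastings [19], which uses a covariance of features as we do, and in transport map methods [22]. We know of no polynomial-time guarantee for these methods on thin targets.

We borrow several ingredients:

- the schedule of growing balls [5];
- the empirical Christoffel function, which is our test for a new point [14];
- the determinant bound on the number of updates [4];
- tangent-plane proposals on a manifold [23] and Metropolis rules with auxiliary variables [20];
- the proximal sampler and its contraction under a Poincaré inequality [16, 3];
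- the principle that the derivatives of a polynomial are rarely much larger than its value, which we take from work of Kane [10] and Kelley and Meka [11] on Gaussian space.

## 2 Algorithm and guarantees

Throughout, $n\ge2$. We write $B(x,r)$ and $\mathbb B(x,r)$ for open Euclidean balls in $\mathbb R^n$ and $\mathbb C^n$, and $\omega_n$ for the volume of $B(0,1)$. All sets and functions are Borel. *Time* counts oracle calls and exact real operations, including square roots, exponentials, and uniform and Gaussian random numbers. Constants in $O(\cdot)$ are absolute.

**Definition 1** *Let $k\ge1$ and $\Lambda\ge1$. A map $F$ is $(k,\Lambda)$-admissible at $a\in\mathbb R^n$ if:*

1. *$F:\mathbb B(a,1/\Lambda)\to\mathbb C^m$ is holomorphic for some $m\le n$, is real at real points, and satisfies $|F|\le\Lambda$;*
2. *all $m$ singular values of $DF(a)$ are at least $1/\Lambda$;*
3. *$F$ has order at most $k$, meaning that each monomial of its Taylor series at $a$ contains at most $k$ distinct variables.*

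*A function $V:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is $(k,\Lambda)$-bent if $K=\{V<\infty\}$ lies in $B(0,1)$ and, for every $a\in K$,*

$$V=U\circ F+W\quad\text{on }B(a,1/\Lambda).$$

*Here $F$ is $(k,\Lambda)$-admissible at $a$, $U:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is convex, and $W$ is $\Lambda$-Lipschitz. All three may depend on $a$.*

The algorithms are given $k$ and $\Lambda$. They have no access to $F$, $U$ or $W$.

**Theorem 2.1** *Let $V$ be $(k,\Lambda)$-bent. Suppose we are given an evaluation oracle for $V$, a number $L\ge1$, and a point $x_0$ with $V\le\inf V+L<\infty$ on $B(x_0,e^{-L})$. Suppose that $\pi\propto e^{-V}$ satisfies $\mathrm{Var}_\pi v\le\Lambda\,\mathsf E_\pi|\nabla v|^2$ for all smooth $v$. Then for any $\delta\in(0,1/2)$ one can sample within total variation distance $\delta$ of $\pi$ in time $(n\Lambda L/\delta)^{O(k)}$.*

The Poincaré inequality is automatic when a single change of variables makes the density logconcave.

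**Definition 2** *A map $F$ $(k,\Lambda)$-straightens a set $K\subset B(0,1)$ if it is $(k,\Lambda)$-admissible with $m=n$ at every point of $K$, it is one-to-one on the real $1/\Lambda$-neighborhood of $K$, and $F(K)$ is convex.*

For example, $F(x)=(x_1,\ x_2-x_1^2/4,\ \dots,\ x_n-x_{n-1}^2/4)$ is $(1,3)$-admissible throughout the unit ball, although its inverse has degree $2^{n-1}$.

**Corollary 2.2** *Suppose an unknown map $F$ $(k,\Lambda)$-straightens $K=\{V<\infty\}$ and takes $\pi\propto e^{-V}$ to a logconcave density. Given an oracle for $V$, and $x_0,L$ as in Theorem 2.1, one can sample within distance $\delta$ of $\pi$ in time $(n\Lambda L/\delta)^{O(k)}$. In particular, if $F$ preserves volume, one can sample uniformly from $K$ with a membership oracle.*

Optimization needs no assumption about volume.

**Theorem 2.3** *Suppose an unknown map $F$ $(k,\Lambda)$-straightens $K$. Let $f:K\to[0,1]$ attain its minimum, and let $f\circ F^{-1}$ be convex. We are given a membership oracle for $K$, an evaluation oracle for $f$, and a ball $B(x_0,r)\subset K$. Then for $\varepsilon,\delta\in(0,1/2)$, with probability $1-\delta$ one can find $x\in K$ with $f(x)\le\min_Kf+\varepsilon$, in time*

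$$\big(n\Lambda\log(2/r\varepsilon)\big)^{O(k)}\log(1/\delta).$$

Both algorithms repeatedly sample from a ball of radius $1/\mathrm{poly}(n,\Lambda)$. After rescaling, this is the following problem. Put $\theta=1/(1000n)$.

**Definition 3** *A local instance with parameters $k$ and $L\ge1$ is a function $V=U\circ\phi+W$ on $B(0,1)$ such that:*

1. *$\phi=\mathrm{id}+H$, where $H$ is holomorphic on $\mathbb B(0,8)$, is real at real points, has order at most $k$ at $0$, and satisfies $H(0)=0$ and $|H|\le\theta$;*
2. *$U:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is convex and $|W|\le\theta$;*
3. *$V\le\inf V+L<\infty$ on $B(0,e^{-L})$.*

Although $\phi$ is close to the identity, its nonlinear part can be exponentially larger than the thickness of the target.

**Theorem 2.4** *For any local instance and $\delta\in(0,1/2)$, the algorithm below samples within distance $\delta$ of the density proportional to $e^{-V}$ on $B(0,1)$, in time $(nL)^{O(k)}\delta^{-O(1)}$.*

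Let $\Phi(x)\in\mathbb R^N$ list the monomials of degree at most $d$ that contain at most $k$ variables. These include $1,x_1,\dots,x_n$, and $N\le(1+nd)^k$. The algorithm uses radii $r_0<\dots<r_I=1$. Its target $\mu_i$ in phase $i$ is proportional to $e^{-V}$ on $B(0,r_i)$. All numerical parameters depend only on $n,k,L,\delta$ and are fixed in Section 4.

**The Algorithm.**

- Set $\Sigma_0=\dots=\Sigma_I:=\lambda\,\mathrm{Id}_N$.
- Choose $j$ uniformly from $\{1,\dots,\lceil2(I+1)N_*/\delta\rceil\}$. Perform $j$ runs, keeping the matrices from one run to the next. A run is as follows.
  - Draw $x$ uniformly from $B(0,r_0)$.
  - For $i=0,\dots,I$, repeat $T$ times:
    - Call $x$ *new* if $V(x)\le V(0)+u+1$ and $\Phi(x)^T\Sigma_i^{-1}\Phi(x)>1$.
    - If $x$ is new, add $\Phi(x)\Phi(x)^T$ to $\Sigma_i$ and abort the run.
    - Otherwise, with probability $1/4$, apply the move described below.
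- Return the final point of the last run, or the origin if that run was aborted.

**The move.** Factor $\Sigma_i=ZZ^T$ and put $G=Z^{-1}\Phi$. The matrix $DG(x)$ has rank $n$. Let the columns of $O_x$ be an orthonormal basis of its range, obtained by Gram–Schmidt. Define the polynomial map

$$\chi_x(x')=O_x^T\big(G(x')-G(x)\big).$$

Since $D\chi_x(x)$ is invertible, the equation $\chi_x(x(t))=t\xi$ has a unique formal power series solution with $x(0)=x$. Each coefficient follows from the earlier ones by solving a linear system. Let $R_x(\xi)$ be this series, truncated at degree $j_*$ and evaluated at $t=1$.

Draw $\xi$ uniformly from $B(0,h)$, and then $x'$ uniformly from $B(R_x(\xi),\tau)$. Almost surely $D\chi_x(x')$ is invertible, and we define $\eta$ by

$$\xi=\chi_x(x')+\tau D\chi_x(x')\,\eta. \tag{2}$$

By a change of variables, $(x',\eta)$ has density

$$p_x(x',\eta)=\frac{|\det D\chi_x(x')|}{h^n\omega_n^2}\ \mathbf 1\big[\,|\xi|\le h,\ \ |x'-R_x(\xi)|\le\tau\,\big],$$

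with $\xi$ given by (2). Move to $x'$ with probability

$$\min\Big\{1,\ \frac{\mu_i(x')\,p_{x'}(x,\eta)}{\mu_i(x)\,p_x(x',\eta)}\Big\}.$$

The stationary flow from $x$ to $x'$ has density

$$\int\min\{\mu_i(x)p_x(x',\eta),\ \mu_i(x')p_{x'}(x,\eta)\}\,d\eta, \tag{3}$$

which is symmetric. So the move is exactly reversible for $\mu_i$, even at points where the series diverges. It takes one oracle call and $\mathrm{poly}(N,d,j_*)$ operations.

## 3 Preliminaries

We use Cauchy's estimates in the following form. If a holomorphic map is bounded by $a$ on $\mathbb B(z,\varrho)$, then its homogeneous Taylor term of degree $j$ at $z$, evaluated at $v$, has norm at most $a(|v|/\varrho)^j$. In particular its derivative at $z$ has norm at most $a/\varrho$.

The next two results are from Lovász and Simonovits [18]. A distribution is *$M$-warm* for $\mu$ if it is at most $M\mu$.

**Theorem 3.1** *Let $\nu$ be a logconcave distribution on a convex set of diameter at most $\Delta$. For any partition $S_1,S_2,S_3$ of this set,*

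$$\nu(S_3)\ge\frac{\mathrm{dist}(S_1,S_2)}{\Delta}\min\{\nu(S_1),\nu(S_2)\}.$$

**Theorem 3.2** *Consider a lazy chain that is reversible for an atomless distribution $\mu$, and let $0<s<1/2$. Suppose the stationary flow out of $S$ is at least $\varphi$ whenever $s\le\mu(S)\le1-s$. Then $T$ steps from an $M$-warm start bring the chain within total variation distance $Ms+M(1-\varphi^2/2)^T$ of $\mu$.*

We need two facts about polynomials. The second is in the style of Ehlich and Zeller [6].

**Lemma 3.3** *Let $P$ be a polynomial map of degree at most $D$ from $\mathbb R$ to a Euclidean space.*

*(a) The set $\{t:|P'(t)|>M|P(t)|\}$ has length at most $16D^2/M$.*

*(b) If $j\ge4D^2$ and $|P|\le a$ at $0,1,\dots,j$, then $|P|\le2a$ on $[0,j+1]$.*

**Proof.** (a) For a nonzero scalar polynomial $q$ with roots $z_l$, we have $|q'/q|\le\sum_l1/|t-z_l|$. So the set where $|q'|>(M/4)|q|$ has length at most $8D^2/M$.

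Take $q=\zeta\cdot P$ with $\zeta$ standard Gaussian. For fixed $t$, with probability more than $1/2$ we have both $|q'(t)|\ge|P'(t)|/2$ and $|q(t)|\le2|P(t)|$. Thus each $t$ in the set for $P$ lies in the set for $q$ with probability more than $1/2$. Fubini's theorem gives the claim.

(b) Let $A$ be the maximum of $|P|$ on $[0,j+1]$. Markov's inequality for polynomials, applied to linear functionals of $P$, gives $|P'|\le2D^2A/(j+1)\le A/2$. Hence $A\le a+A/2$. □

**Lemma 3.4** *The map $\phi$ of Definition 3 has a holomorphic inverse $\psi:\mathbb B(0,5)\to\mathbb B(0,6)$, with $\|D\psi-\mathrm{Id}\|\le2\theta$. For real $z$ with $|z|\le1$, the function $|\psi(y)-z|^2$ is convex on $B(0,2)$. Consequently $\phi(B(0,\varrho))$ is convex for $\varrho\le1$.*

**Proof.** Cauchy's estimates give $\|DH\|,\|D^2H\|\le\theta$ on $\mathbb B(0,6)$. The contraction $x\mapsto y-H(x)$ defines $\psi(y)$, and $|\psi(y)-y|\le\theta$. Differentiating gives $\|D\psi-\mathrm{Id}\|\le2\theta$ and $\|D^2\psi\|\le2\theta$.

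Along a unit vector $v$, the second derivative of $\frac12|\psi-z|^2$ is

$$|D\psi\,v|^2+(\psi-z)\cdot D^2\psi[v,v]\ \ge\ (1-2\theta)^2-8\theta>0.$$

Finally, $\phi(B(0,\varrho))=\{y\in B(0,2):|\psi(y)|<\varrho\}$. □

In particular, $\phi$ and $\psi$ are $2$-Lipschitz on the balls where we use them.

## 4 Analysis of the algorithm

Sections 4.1 to 4.4 concern a fixed local instance. We first check that the phases overlap. We then show that the learned matrices never allow steps that are too long, and that the walk mixes unless it meets a new point. Section 4.5 passes from local instances to Theorem 2.1.

### 4.1 Warm start

The algorithm uses only differences of values of $V$, so we may assume that $U$ has infimum $0$ on $\phi(B(0,1))$. Then $0\le U\le L+1$ on $B(0,e^{-L}/2)$. Write $U_0=U(0)$. Set

$$\gamma=1-\frac1{n+L+1},\qquad r_i=\gamma^{(I-i)/2},$$

where $I$ is the least integer for which $r_0\le e^{-L}/(8L+8)$. Thus $\log(1/r_0)=O(L)$ and $I=O((n+L)L)$.

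Let $C_i=\phi(B(0,r_i))$, and let $\nu_i\propto e^{-U}$ on $C_i$. By Lemma 3.4, $\nu_i$ is logconcave. The bounds on $W$ and $D\psi$ show that the image of $\mu_i$ under $\phi$ has density within a factor $1.01$ of $\nu_i$.

**Lemma 4.1** *The uniform distribution on $B(0,r_0)$ is $10$-warm for $\mu_0$, and each $\mu_i$ is $10$-warm for $\mu_{i+1}$.*

**Proof.** Convexity gives $|U(y)-U_0|\le2e^L(L+1)|y|$ on $B(0,e^{-L}/2)$. This is at most $1/2$ on $C_0\subset B(0,2r_0)$, which proves the first claim.

Since $|\psi|^2$ is convex and vanishes at $0$, we have $\gamma C_{i+1}\subset C_i$. Also $U(\gamma y)\le U(y)+(1-\gamma)U_0\le U(y)+1$. Therefore

$$\int_{C_i}e^{-U}\ \ge\ \gamma^ne^{-1}\int_{C_{i+1}}e^{-U}\ \ge\ e^{-2}\int_{C_{i+1}}e^{-U}.$$

So $\mu_{i+1}(B(0,r_i))\ge e^{-2}/1.01>1/10$. □

### 4.2 Learning the shape

Set

$$s=\frac{\delta}{40(I+1)},\qquad u=2n+2\ln\frac{100}{s},\qquad d=\Big\lceil\log_2\frac{16n}{r_0}\Big\rceil,\qquad \lambda=\frac{r_0^2}{4Nn^{2d+2}}.$$

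**Lemma 4.2** *Over all runs, each $\Sigma_i$ is updated at most $N_*=O(N\log(N/\lambda))$ times.*

**Proof.** An update multiplies $\det\Sigma_i$ by $1+\Phi(x)^T\Sigma_i^{-1}\Phi(x)>2$. It adds at most $N$ to the trace. After $m$ updates, the arithmetic-geometric mean inequality gives $2^m\le(1+m/\lambda)^N$, which implies the bound. □

Now fix a phase $i$ and any matrix $\Sigma=\Sigma_i$ that the algorithm can reach. We introduce coordinates, unknown to the algorithm, in which $\nu_i$ is round.

Let $K_i=\{y\in C_i:U(y)\le U_0+u\}$. This convex set lies between $B(0,r_0/2)$ and $B(0,2)$. The inequality

$$U(y/2)-U_0\le(U(y)-U_0)/2 \tag{4}$$

gives $\int_{C_i}e^{-(U-U_0)/2}\le2^n\int_{C_i}e^{-(U-U_0)}$. Hence

$$\nu_i(K_i)\ge1-2^ne^{-u/2}\ge1-s/100.$$

By John's theorem, some substitution $y=b+Qw$ turns $K_i$ into a convex set $\Omega$ that contains $B(0,1)$ and on which $|w|\le n$. Here $|b|\le2$, $\|Q\|\le2$ and $\|Q^{-1}\|\le2n/r_0$. Define

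$$X(w)=\psi(b+Qw),\qquad g(w)=G(X(w)).$$

Every $w\in\Omega$ satisfies $V(X(w))\le V(0)+u+1$. So

$$w\in\Omega\text{ and }X(w)\text{ is not new}\quad\Longrightarrow\quad|g(w)|\le1. \tag{5}$$

**Lemma 4.3** *Let $M_0^2=1+N_*(3n+1)^2$. For all $w\in\Omega$ and all vectors $v$, we have $|Dg(w)v|\ge|v|/(2M_0)$.*

**Proof.** Truncate the Taylor series of $\phi-b$ at degree $d$. All its monomials occur in $\Phi$. By Cauchy's estimates on a polydisc of radius $n^{-1/2}$, each coefficient vector has norm at most $n^d$. The remainder and its derivative have norm at most $2^{-d}$ on $B(0,3)$.

Multiplying by $Q^{-1}$ and substituting $x=X(w)$, we get, whenever $X(w)\in B(0,1)$,

$$w=A\,\Phi(X(w))+\mathrm{err}(w),$$

where $\lambda\|A\|^2\le1$, $|\mathrm{err}|\le1$ and $\|D\,\mathrm{err}\|\le1/2$.

Let $x_l$ be a point that was added to $\Sigma$, and let $y_l=\phi(x_l)$. Then $y_l\in C_i$ and $U(y_l)\le U_0+2u$, so $y_l/2\in K_i$ by (4). Since also $0\in K_i$, the $w$-coordinate of $x_l$ has norm at most $3n$. Therefore

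$$\|AZ\|^2=\|A\Sigma A^T\|\le\lambda\|A\|^2+\sum_l|A\Phi(x_l)|^2\le M_0^2.$$

Differentiating $w=AZ\,g(w)+\mathrm{err}(w)$ gives $|v|\le M_0|Dg(w)v|+|v|/2$. □

We will also use that $g$ is nearly a polynomial. The map $G\circ\psi$ is bounded by $6^d\sqrt{N/\lambda}$ on $\mathbb B(0,5)$. So its Taylor polynomial of some degree $D=O(d+\log(N/\lambda))$ approximates it within $1$ on $\mathbb B(0,4)$. This gives a real polynomial map $P$ of degree at most $D$ with

$$|P(w+v)-g(w+v)|\le1\qquad(w\in\Omega,\ v\in\mathbb C^n,\ |v|\le1). \tag{6}$$

### 4.3 Sampling within one phase

We keep the phase and the matrix fixed, and write $\mu,\nu,U$ for $\mu_i,\nu_i,U$ in the $w$-coordinates. On $\Omega$ we have $0\le U\le u'$, where $u'=u+L+1$. Set

$$\beta=\frac{s}{100(n+u')},\qquad \ell=\frac{\beta}{20u'},\qquad C=(1-\beta)\Omega,\qquad C^+=C+B(0,\ell).$$

Since $C+B(0,\beta)\subset\Omega$, the convex function $U$ is $(2u'/\beta)$-Lipschitz on $C+B(0,\beta/2)$. Thus

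$$U\text{ is }\tfrac1{10\ell}\text{-Lipschitz on }C+B(0,2\ell). \tag{7}$$

Also $U((1-\beta)w)\le U(w)+\beta u'$ on $\Omega$, so

$$\nu(C)\ge(1-\beta)^ne^{-\beta u'}\nu(\Omega)\ge1-s/50. \tag{8}$$

Call a real point $w$ *$M$-tame* if $|P(w+v)|\le e^{M|v|}|P(w)|$ for all $v\in\mathbb C^n$.

**Lemma 4.4** *For any $M>0$, the points of $C^+$ that are not $M$-tame have $\nu$-measure at most $16n^{3/2}D^3/(M\ell)$.*

**Proof.** Give the derivative tensors $\nabla^jP$ their Frobenius norms. If $|\nabla^{j+1}P(w)|\le M|\nabla^jP(w)|$ for all $j<D$, then $w$ is $M$-tame by Taylor's formula. Otherwise, for some $j<D$ and some coordinate $l$,

$$|\partial_l\nabla^jP(w)|>\frac M{\sqrt n}\,|\nabla^jP(w)|.$$

By Lemma 3.3(a), on each line parallel to the $l$th axis this holds on a set of length at most $16\sqrt nD^2/M$.

By (7), the density $\nu$ at a point of $C^+$ is at most $1/\ell$ times its integral over such a line through that point. Integrate over the lines, and sum over $j$ and $l$. □

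Define, in this order,

$$p=\frac{\ell s}{128n^2},\qquad M_1=\frac{256n^{3/2}D^3}{\ell p},\qquad J_1=\lceil8D^2M_1\rceil,\qquad M_2=(J_1+1)M_1,$$

$$M=\max\{108M_2^2,\,2M_0\},\qquad h=\frac{\theta}{8M^3},\qquad \Gamma=d\sqrt{N/\lambda},\qquad \tau=\frac{h^2}{48n\Gamma^2}.$$

Let $j_*$ be the least integer with $2\cdot4^{-j_*}\le\tau/(16n)$. Note that $\|D\chi_x\|\le\Gamma$ on $B(0,1)$.

The next lemma says that the move behaves like a ball walk wherever $g$ is bounded on a small complex ball.

**Lemma 4.5** *Let $w_0\in C^+$, and suppose $|g|\le12$ on $\mathbb B(w_0,1/M_2)$. If $w_1$ is real and $|w_1-w_0|\le h/(8nM)$, then the distributions of the move from $w_0$ and from $w_1$ have common mass at least $3/8$.*

**Proof.** *The charts are nearly linear.* On $\mathbb B(w_0,1/(3M_2))$, Cauchy's estimates give $\|Dg\|,\|D^2g\|\le M$. Define a norm on $\mathbb C^n$ by $\|v\|_0=|Dg(w_0)v|$. By Lemma 4.3,

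$$|v|/M\le\|v\|_0\le M|v|.$$

The complex ellipsoid $\mathcal E=\{w:\|w-w_0\|_0<8h\}$ lies in that ball. On $\mathcal E$,

$$|(Dg(w)-Dg(w_0))v|\le8hM^3\|v\|_0=\theta\|v\|_0.$$

Take any real $a$ with $\|a-w_0\|_0\le2h$. Put $x=X(a)$ and

$$\kappa_a=\chi_x\circ X=O_x^T(g-g(a)).$$

The columns of $O_x$ span the range of $Dg(a)$, so $|D\kappa_a(a)v|=|Dg(a)v|$. On $\mathcal E$ we also have $|(D\kappa_a(w)-D\kappa_a(a))v|\le2\theta\|v\|_0$. Hence

$$(1-3\theta)\|w-w'\|_0\le|\kappa_a(w)-\kappa_a(w')|\le(1+3\theta)\|w-w'\|_0\qquad(w,w'\in\mathcal E). \tag{9}$$

*The series is accurate.* For complex $\xi$ with $|\xi|<4h$, the map $w\mapsto w-D\kappa_a(a)^{-1}(\kappa_a(w)-\xi)$ is a contraction of $\{\|w-a\|_0\le5h\}$. So $\kappa_a$ has a holomorphic inverse on $\mathbb B(0,4h)$.

The map $E=X\circ\kappa_a^{-1}$ is bounded by $6$, and satisfies $E(0)=x$ and $\chi_x(E(\xi))=\xi$. Thus $E(t\xi)$ is the series used by the move. For $|\xi|\le h$, Cauchy's estimates give

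$$|R_x(\xi)-E(\xi)|\le2\cdot4^{-j_*},\qquad\|D^2E(\xi)\|\le6/h^2.$$

*The proposal covers an ellipsoid.* Put $\alpha=1-1/(8n)$. Let $a'$ be real with $\|a'-a\|_0\le\alpha h$, let $x'=X(a')$, and let $|\eta|\le\alpha$. By (9), the vector $\xi_0=\chi_x(x')$ has norm at most $(1-1/(10n))h$. Since $\tau\Gamma\le h/(10n)$, the vector $\xi$ defined by (2) has norm at most $h$.

We have $E(\xi_0)=x'$ and $DE(\xi_0)=D\chi_x(x')^{-1}$. Taylor's formula at $\xi_0$ then gives

$$|R_x(\xi)-x'|\le\alpha\tau+3\tau^2\Gamma^2/h^2+2\cdot4^{-j_*}\le\tau.$$

So the indicator in $p_x(x',\eta)$ equals $1$. If $\|a-w_0\|_0\le h$, the same argument applies with $a$ and $a'$ exchanged, and the indicator in $p_{x'}(x,\eta)$ also equals $1$.

*The overlap.* Suppose $\|a-w_0\|_0\le h$. By (3) and the chain rule, the transition density from $a$ to $a'$ in the $w$-coordinates is at least

$$\frac{\alpha^n}{h^n\omega_n}\min\Big\{|\det D\kappa_a(a')|,\ \frac{\mu(a')}{\mu(a)}|\det D\kappa_{a'}(a)|\Big\}.$$

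Let $v_h$ be the volume of the real ellipsoid $\{\|v\|_0\le h\}$. By (9), both determinants are at least $(1-3\theta)^nh^n\omega_n/v_h$. The real points of $\mathcal E$ are within $\ell/2$ of $w_0$, so (7) gives $\mu(a')/\mu(a)\ge0.88$. The transition density is therefore at least $1/(2v_h)$.

Apply this with $a=w_0$ and with $a=w_1$. Since $\|w_1-w_0\|_0\le h/(8n)$, both bounds hold on $\{\|a'-w_0\|_0\le(1-1/(4n))h\}$. This set has volume at least $3v_h/4$. □

Let $\mathcal N$ be the set of new points of this phase. For the analysis we define an *ideal walk*:

- with probability $1/2$, stay;
- with probability $1/4$, apply the move;
- with probability $1/4$, jump to a fresh sample from $\mu$ conditioned on $\mathcal N$ if the current point is in $\mathcal N$, and otherwise stay.

If $\mu(\mathcal N)=0$, the jump is omitted. The ideal walk is lazy and reversible for $\mu$. It agrees with the algorithm until the first visit to $\mathcal N$.

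Lemmas 4.4 and 4.5 do not directly bound its conductance. The points that are not tame may form a wall much thicker than a step. We show that along a typical segment, a new point comes before any wall that could stop the walk.

**Lemma 4.6** *Let $J_2$ be the least multiple of $J_1$ that is at least $8nM/h$. If $s\le\mu(S)\le1-s$, then the stationary flow of the ideal walk out of $S$ is at least $\varphi=p/(512(J_2+1))$.*

**Proof.** Let $\mathcal Z$ be the set of points from which the ideal walk crosses between $S$ and its complement with probability at least $1/32$. By reversibility the flow is at least $\mu(\mathcal Z)/64$, and so at least $\nu(\mathcal Z)/128$. It suffices to prove

$$\nu(\mathcal Z)\ge\frac{p}{4(J_2+1)}. \tag{10}$$

Replacing $S$ by its complement if necessary, assume $\mu(S\cap\mathcal N)\le\mu(\mathcal N)/2$. Then a point of $S\cap\mathcal N$ crosses with probability at least $1/8$, so $S\cap\mathcal N\subset\mathcal Z$. (If $\mathcal N$ is a null set, add it to $\mathcal Z$.) By (5) and (6),

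$$|P|\le2\quad\text{on }(S\cap\Omega)\setminus\mathcal Z. \tag{11}$$

*A random segment often crosses.* Let $\nu_C$ be $\nu$ conditioned on $C$. Draw $Y_0$ from $\nu_C$, and independently draw $\Xi$ uniformly from $B(0,\ell)$. Put $Y_t=Y_0+t\Xi$ for $t\in[0,1]$. By (7) and (8), each $Y_t$ lies in $C^+$ and has density at most $2\nu$.

Let $S_1\subset C\cap S$ and $S_2\subset C\setminus S$ consist of the points $w$ for which $w+\Xi$ is on the other side with probability less than $1/4$. Let $S_3$ be the rest of $C$. Two balls of radius $\ell$ whose centers are within $\ell/(2n)$ share at least half their volume. So $\mathrm{dist}(S_1,S_2)\ge\ell/(2n)$.

By (8), both sides of the cut have $\nu_C$-measure at least $s/4$. If $S_1$ or $S_2$ has measure less than $s/8$, then $\nu_C(S_3)\ge s/8$. Otherwise Theorem 3.1 gives $\nu_C(S_3)\ge\ell s/(32n^2)$. In either case $Y_0$ and $Y_1$ are on opposite sides with probability at least $p$.

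By Lemma 4.4, the probability that an endpoint is not $M_1$-tame is at most $p/4$. The probability that one of the points $Y_{l/J_1}$, $0\le l\le J_1$, is not $M_2$-tame is at most $p/8$. So with probability at least $p/2$, the segment crosses and all these points are tame.

We claim that on this event one of the points $Y_{l/J_2}$, $0\le l\le J_2$, lies in $\mathcal Z$. A union bound then gives $p/2\le2(J_2+1)\nu(\mathcal Z)$, which is (10).

*The walk can follow the segment to its first crossing.* Suppose none of these points is in $\mathcal Z$. Reversing the segment if necessary, assume $Y_0\in S$. Let $t^*$ be the last multiple of $1/J_2$ before the first one at which $Y_t\notin S$. By (11), $|P(Y_t)|\le2$ at all multiples $t\le t^*$ of $1/J_2$. These include the multiples of $1/J_1$ up to $t^*$.

Fix $v\in\mathbb C^n$ with $|v|\le1/M_2$, and put $j=\lfloor t^*J_1\rfloor$.

- If $j<4D^2$, then $|Y_{t^*}+v-Y_0|\le1/M_1$. Since $Y_0$ is $M_1$-tame, $|P(Y_{t^*}+v)|\le2e$.
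- If $j\ge4D^2$, tameness gives $|P(Y_{l/J_1}+v)|\le2e$ for $l=0,\dots,j$. Lemma 3.3(b), applied to the polynomial $l\mapsto P(Y_{l/J_1}+v)$, gives $|P(Y_{t^*}+v)|\le4e$.

By (6), $|g|\le4e+1<12$ on $\mathbb B(Y_{t^*},1/M_2)$. So Lemma 4.5 applies to $Y_{t^*}\in S$ and $Y_{t^*+1/J_2}\notin S$. Their crossing probabilities under the ideal walk sum to at least $3/32$. One of the two points is therefore in $\mathcal Z$, a contradiction. □

### 4.4 Proof of Theorem 2.4

Take $T=\lceil2\varphi^{-2}\ln(1/s)\rceil$. Condition on the matrices at the start of a run, and consider a run that uses the ideal walks and never aborts. By Lemma 4.1, Lemma 4.6 and Theorem 3.2, each phase adds at most $20s$ to the total variation error. So this run ends within $20s(I+1)=\delta/2$ of $\mu_I$. The actual run can be coupled to agree with it unless the actual run aborts.

By Lemma 4.2, at most $(I+1)N_*$ runs ever abort. The index $j$ of the last run is chosen independently of the runs. So the last run aborts with probability at most $\delta/2$, and the total error is at most $\delta$.

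Finally, $d=O(L+\log n)$, so $N=(nL)^{O(k)}$. Each parameter was defined in terms of earlier ones. From the definitions, $I$, $N_*$, $D$, $1/h$, $J_2$, $T$ and $j_*$ are all polynomial in $n$, $N$, $L$ and $1/\delta$. This proves the time bound. □

### 4.5 Proof of Theorem 2.1

Let $\rho=\theta/(128\Lambda^4)$.

**Lemma 4.7** *Let $V$ be $(k,\Lambda)$-bent and $a\in K$. On $B(0,8)$, the function $x\mapsto V(a+\rho x)$ has the form $U\circ\phi+W$, with properties 1 and 2 of Definition 3.*

**Proof.** Let $DF(a)^+$ be the right inverse of $DF(a)$ of least norm; this norm is at most $\Lambda$. Put

$$H(x)=\rho^{-1}DF(a)^+\big(F(a+\rho x)-F(a)-\rho DF(a)x\big).$$

This map has order at most $k$. On $\mathbb B(0,8)$, Cauchy's estimates give $|H|\le\rho^{-1}\Lambda\cdot2\Lambda(8\rho\Lambda)^2=\theta$.

Since $F(a+\rho x)=F(a)+\rho DF(a)\phi(x)$, a convex function of $F$ is a convex function of $\phi$. The Lipschitz term differs from its value at $a$ by at most $8\rho\Lambda\le\theta$, and that value can be absorbed into $U$. □

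Property 3 of Definition 3 will come from the next lemma.

**Lemma 4.8** *Let $V$ be $(k,\Lambda)$-bent, $v\in\mathbb R$ and $0<\eta\le1/2$. The set of points $x$ such that $V(x)\le v$, but $V>v+1$ somewhere on $B(x,\rho\eta)$, has volume at most $2n9^n\eta\,\omega_n$.*

**Proof.** Cover $K$ by at most $(3/\rho)^n$ balls of radius $\rho$ centered in $K$. Rescale one of them as in Lemma 4.7, and let $A=\{U\le v+\theta\}\cap B(0,3)$.

If $x\in B(0,1)$ is a point of the set in question, then $\phi(x)$ lies in $A$ and within $2\eta$ of its boundary. The convex set $A$ has surface area at most $n3^{n-1}\omega_n$. So this layer has volume at most $2\eta n3^{n-1}\omega_n$, and its preimage under $\phi$ has at most twice that volume. Multiply by $\rho^n$ and sum over the balls. □

We now prove the theorem. Assume $\inf V=0$. For a large absolute constant $c$, put

$$L_0=(n+1)L,\qquad L_1=cn\big(L+\ln(n\Lambda/\delta)\big),\qquad\sigma^2=\frac{\rho^2}{32nL_1}.$$

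Consider the proximal sampler. It draws $X_0$ uniformly from $B(x_0,e^{-L})$. Given $X_t$, it draws $z_t$ from $N(X_t,\sigma^2\mathrm{Id})$, and then draws $X_{t+1}$ with density proportional to $e^{-V_t}$, where

$$V_t(x)=V(x)+\frac{|x-z_t|^2}{2\sigma^2}.$$

*Convergence.* Let $X\sim\pi$ and $z\sim N(X,\sigma^2\mathrm{Id})$. For a bounded function $v$, put $\bar v(x)=\mathsf E[v(z)\mid X=x]$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives

$$|\nabla\bar v(x)|^2\le\sigma^{-2}\,\mathrm{Var}(v(z)\mid X=x).$$

By the Poincaré inequality,

$$\mathrm{Var}\,\bar v(X)\le\Lambda\sigma^{-2}\big(\mathrm{Var}\,v(z)-\mathrm{Var}\,\bar v(X)\big).$$

The transition operator is the product of $v\mapsto\bar v$ and its adjoint. So it contracts mean-zero functions in $L^2(\pi)$ by the factor $(1+\sigma^2/\Lambda)^{-1}$.

Since $e^{-L_0}\omega_n\le\int e^{-V}\le\omega_n$, the start is $e^{L_0}$-warm. Hence

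$$t_*=O\big(\Lambda\sigma^{-2}(L_0+\ln(1/\delta))\big)$$

steps bring the chain within $\delta/2$ of $\pi$. Moreover, every $X_t$ has density at most $e^{2L_0}e^{-V}/\omega_n$.

*Each step is a local instance.* This density bound, Lemma 4.8 and a Gaussian tail bound show that

$$V\le L_1+1\ \text{ on }B(X_t,\rho e^{-L_1})\qquad\text{and}\qquad|z_t-X_t|\le\rho/4, \tag{12}$$

except with probability at most

$$e^{2L_0-L_1}(1+2n9^n)+2^{n/2}e^{-nL_1/2}\le e^{-L_1/3}.$$

Under (12), the ball $B(X_t,\rho e^{-L_1})$ is within $\rho/2$ of $z_t$. Every point outside $B(X_t,\rho)$ is at least $3\rho/4$ from $z_t$. So the conditional probability that $X_{t+1}\notin B(X_t,\rho)$ is at most

$$\rho^{-n}\,e^{(n+1)L_1+1}\,e^{-5\rho^2/(32\sigma^2)}\le e^{-L_1}.$$

Rescale $B(X_t,\rho)$ to the unit ball. By Lemma 3.4, the quadratic term of $V_t$ is a convex function of $\phi$. So Lemma 4.7 and (12) show that $V_t$ is a local instance with parameters $k$ and $6nL_1$.

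Implement each step by Theorem 2.4, with error $\delta/(4t_*)$. If the instance is invalid, the subroutine need only stop within its time bound. A coupling shows that the output is within

$$\delta/2+\delta/4+2t_*e^{-L_1/3}\le\delta$$

of $\pi$, when $c$ is large enough. The total time is $(n\Lambda L/\delta)^{O(k)}$. □

**Proof of Corollary 2.2.** On the real $1/\Lambda$-neighborhood of $K$, a point lies in $K$ exactly when its image lies in $F(K)$. So near $K$ we have $V=U\circ F-\ln|\det DF|$, where $U$ is convex and is infinite outside $F(K)$.

Let $a\in K$. On $B(a,1/(16\Lambda^4))$, Cauchy's estimates give $\|D^2F\|\le8\Lambda^3$, and hence $\|(DF)^{-1}\|\le2\Lambda$. So $\ln|\det DF|$ is $16n\Lambda^4$-Lipschitz there, and $V$ is $(k,16n\Lambda^4)$-bent.

The convex set $F(K)$ has diameter at most $2\Lambda$. By Theorem 3.1 and Cheeger's inequality, the image of $\pi$ has Poincaré constant at most $16\Lambda^2$. The derivative of $F^{-1}$ has norm at most $\Lambda$ on $F(K)$, so $\pi$ has Poincaré constant at most $16\Lambda^4$. Theorem 2.1 now applies. □

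## 5 The need for analyticity

The move follows a valley by extrapolating to high order. With a membership oracle, some assumption that permits this is unavoidable.

**Theorem 5.1** *For each integer $p\ge2$ there is $c_p>0$ with the following property. For sufficiently small $r$, consider the sets*

$$K=\{(t,x):\ |t|\le1/2,\ \ |x-z(t)|\le r\}$$

*that contain $B(0,r)$, where $z$ and its first $p$ derivatives are bounded by $1/4$. Any randomized algorithm that, for every such set, outputs a point of $K$ with $t\ge1/4$ with probability at least $1/10$ must make at least $c_pr^{-1/(p+1)}$ membership queries in the worst case.*

The map $(t,x)\mapsto(t,x-z(t))$ preserves area, is a sum of functions of one variable, and takes $K$ to a rectangle. Sampling within distance $1/10$ of uniform solves the task in the theorem. So does minimizing $1/2-t$ to accuracy $1/4$.

**Proof.** Count the output as a final query, and let $m$ be the number of queries. Put $J=8m$. We may assume $r\le1/J$, since otherwise the bound holds already.

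Fix a smooth function $b:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Let

$$z(t)=a\sum_{j=2}^J\xi_j\,b(Jt-j),\qquad a=c_p'J^{-p},$$

where the $\xi_j$ are independent and uniform in $[-1,1]$. For small $c_p'>0$, this gives a set of the required kind. By averaging, we may assume the algorithm is deterministic.

Let $j(t)$ be the integer nearest to $Jt$, with ties rounded up. Consider a modified oracle that answers the $l$th query correctly if $j(t)<2l$, and otherwise answers "no". Under this oracle, the $l$th query depends only on the $\xi_j$ with $j\le2l-2$.

Suppose that query has $j(t)\ge2l$ and $t\le1/2$. Then $\xi_{j(t)}$ is independent of the query and enters $z(t)$ with coefficient $a$. So the query lies in $K$ with probability at most $r/a$.

Thus, with probability at least $1-mr/a$, all the modified answers are correct. In that case no query with $j(t)\ge2m$ lies in $K$. Every point with $t\ge1/4$ has $j(t)\ge2m$. So we must have $mr/a\ge1/10$, which gives the bound. □

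## 6 Extending to optimization

We prove Theorem 2.3 with Boltzmann densities and a geometric cooling schedule, as in [9]. Since $F$ need not preserve volume, these densities need not be logconcave in the hidden coordinates. We therefore sample each one only near the current point, which is enough to make progress.

Let $x^*$ be a minimizer and $f^*=f(x^*)$. With $\rho$ as in Section 4.5, set

$$\beta=\frac{\rho}{4\Lambda^2},\qquad\Delta_t=(1-\beta/2)^t.$$

Let $t_*=O(\beta^{-1}\log(1/\varepsilon))$ be the first $t$ with $\Delta_t\le\varepsilon$. Put

$$L_2=n\ln\frac{8\Lambda^3}{\beta\varepsilon r},\qquad L_3=\frac8{3\beta}\big(L_2+\ln(20t_*)\big),\qquad L_4=L_2+L_3+\ln(40n9^nt_*).$$

The temperature at time $t$ is $T_t=\Delta_t/L_3$. Let $V_t=(f-f^*)/T_t$ on $K$, and $V_t=\infty$ elsewhere. This function is $(k,\Lambda)$-bent.

Start at $X_0=x_0$. Given $X_t$, draw $X_{t+1}$ with density proportional to $e^{-V_t}$ on $B(X_t,\rho)$. This distribution does not depend on the unknown value $f^*$. We first assume exact sampling, and show that with good probability the following holds for all $t\le t_*$:

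$$f(X_t)-f^*\le\Delta_t,\qquad V_t\le L_3+1\ \text{ on }B(X_t,\rho e^{-L_4}). \tag{13}$$

It holds for $t=0$, because $0\le f\le1$ and $B(x_0,r)\subset K$. Suppose it holds for some $t<t_*$.

The convex set $K'=F(K)$ has diameter at most $2\Lambda$, and $F^{-1}$ is $\Lambda$-Lipschitz on it. So the set

$$A=F^{-1}\Big((1-\beta)F(X_t)+\beta\big[(1-\tfrac\varepsilon8)F(x^*)+\tfrac\varepsilon8K'\big]\Big)$$

lies in $K\cap B(X_t,\rho)$. By convexity, on $A$ we have

$$f-f^*\le(1-\beta)\Delta_t+\beta\varepsilon/8\le(1-7\beta/8)\Delta_t.$$

On $K$, admissibility and Cauchy's estimates give $\Lambda^{-n}\le|\det DF|\le\Lambda^{2n}$. Hence

$$\mathrm{vol}(A)\ge\Lambda^{-3n}(\beta\varepsilon r/8)^n\omega_n=e^{-L_2}\omega_n.$$

Comparing with the mass of $A$, we obtain

$$\Pr\big[f(X_{t+1})-f^*>\Delta_{t+1}\big]\le e^{L_2-3\beta L_3/8}=\frac1{20t_*}.$$

The same comparison bounds the density of $X_{t+1}$ by $e^{L_2+L_3}/\omega_n$. Apply Lemma 4.8 to $V_{t+1}$, with $v=L_3$ and $\eta=e^{-L_4}$. It shows that the first part of (13) holds at time $t+1$ while the second fails with probability at most $1/(20t_*)$.

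Under (13), Lemma 4.7 makes the next step a local instance with parameters $k$ and $L_4$. Implement it by Theorem 2.4, with error $1/(20t_*)$. The total failure probability is at most $3/20$, and otherwise $f(X_{t_*})\le f^*+\varepsilon$.

Both $t_*$ and $L_4$ are polynomial in $n$, $\Lambda$ and $\log(2/r\varepsilon)$. Repeating $O(\log(1/\delta))$ times and returning the best feasible output proves Theorem 2.3. □

## 7 Conclusions and future work

The covariance step of [9] makes annealing insensitive to linear distortion. With higher moments, and with updates driven by the points the walk meets, annealing also tolerates well-conditioned analytic distortion of bounded order. The resulting guarantees cover curved sets that no affine map can round.

Several questions remain. Our polynomial has large degree, and we have worked in exact real arithmetic. The sampler depends polynomially on $1/\delta$, where a logarithm should be possible. We have not estimated volumes: the usual product of ratios needs a global sequence of distributions, and we use only local ones.

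The main open question is whether the order $k$ must appear in the exponent. Section 5 rules out maps with only finitely many bounded derivatives. It leaves open a polynomial-time algorithm for all well-conditioned analytic maps.
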